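# Oracle Inference in the Two-Layer Heterogeneity Model without Recovering the Subgroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-layer heterogeneity model, $M$ data units form latent subgroups whose coefficients are at least $\Delta$ apart, and each unit has its own random effect. We determine how closely an estimator can follow the oracle that knows the subgroups, when the random-effect law is unknown apart from its first two moments and a tail bound of order $\exp(-|u|^\nu)$, $0<\nu\le2$. We assume known variance components, regular designs, and errors that are Gaussian (or sub-Gaussian, if the units are large). For bounded dimensions and subgroup proportions bounded below, a polynomial-time estimator is within $O_P(e^{-c\Delta^\nu})$ standard errors of the oracle once $\Delta\ge C\{1+(\log M)^{1/\nu-1}\}$. It equals the oracle with probability tending to one once $\Delta\ge C(\log M)^{1/\nu}$. The exponent and both logarithmic thresholds are minimax optimal up to constants. For sub-exponential random effects, oracle inference is therefore valid whenever $\Delta\to\infty$, however slowly.

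## Random effects make subgroups overlap, however large the units are

**Example 1 (Hospitals of two types).**

- Half of $M$ hospitals have treatment effect $\Delta/2+u_i$ and half have $-\Delta/2+u_i$, with standard normal $u_i$. More patients per hospital do not remove $u_i$.
- Classify the hospitals by sign and average within classes. The positive average converges to $\mathsf E|\Delta/2+u_1|>\Delta/2$.
- For fixed $\Delta$, this bias amounts to order $\sqrt M$ standard errors. Its size depends on the law of $u_i$, which is rarely known.

**Earlier oracle results.**

- Cheng (2016, Theorem 2.3), in joint work with G. Cheng, combines unit-level confidence distributions (CDs) with the concave fusion penalty of Ma and Huang (2017). The theorem states that *some local minimizer* equals the oracle estimator with probability tending to one. It gives no rule for selecting that minimizer.
- Bonhomme and Manresa (2015) and Chen and Mukherjee (2026) obtain oracle inference for explicitly defined estimators by classifying every unit correctly. Even in Gaussian mixtures, this takes $\Delta\gtrsim\sqrt{\log M}$ (Chen and Yang, 2021).
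- Dzemski and Okui (2021) allow misclassification if the fraction of units at risk is $o(N^{-1/2})$, where $N$ is the total sample size. Nishi and Okui (2026) review recent work, including intervals that are widened to cover the bias.
- Bordes *et al.* (2006) and Hunter *et al.* (2007) estimate overlapping location mixtures with an unknown *symmetric* law. Their identifiability results cover two or three components.

**What is proved here.** We cancel the misclassification bias by an identity that does not involve the random-effect law. Neither symmetry nor the number of subgroups is needed. Under the conditions of the abstract, the minimax distance to the oracle, in standard errors, is as follows.

| Separation | Distance to the oracle |
|---|---|
| $1\le\Delta\le c(\log M)^{1/\nu-1}$, with $\nu<1$ | at least $M^{1/4}$ |
| $C\{1+(\log M)^{1/\nu-1}\}\le\Delta\le c(\log M)^{1/\nu}$ | between $e^{-C\Delta^\nu}$ and $O_P(e^{-c\Delta^\nu})$ |
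| $\Delta\ge C(\log M)^{1/\nu}$ | $0$, with probability tending to one |

**Outline.** 1. The Model. 2. Theoretical Properties. 3. Proofs. 4. Discussion.

## 1 The Model

### Model Formulation

Unit $i=1,\dots,M$ supplies $n_i$ responses
$$y_i=x_i\beta+z_i\alpha_{L_i}+z_iu_i+\epsilon_i,\qquad \beta\in\mathbb R^p,\quad \alpha_1,\dots,\alpha_S\in\mathbb R^q. \tag{1}$$

- The designs and the unknown labels $L_i$ are nonrandom, and may be related in any way. We take $p\ge1$, and $S\ge2$ is unknown.
- Write $\mathcal G_s=\{i:L_i=s\}$, $\pi_{\min}=\min_s|\mathcal G_s|/M$ and $\Delta=\min_{s\ne t}\|\alpha_s-\alpha_t\|$.
- Each $z_i$ has full column rank. Let $z_i^+=(z_i^\top z_i)^{-1}z_i^\top$, with columns $z^+_{ij}$.

Define
$$b_i=z_i^+y_i,\quad B_i=z_i^+x_i,\quad e_i=z_i^+\epsilon_i,\quad V_i=\sigma_\epsilon^2(z_i^\top z_i)^{-1},\quad J=\sigma_\epsilon^{-2}\sum_ix_i^\top(I-z_iz_i^+)x_i .$$

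Fix $K\ge1$ and $\nu\in(0,2]$. Our conditions are:

- **(C1)** The $u_i$ are i.i.d. with mean $0$, covariance $\sigma_u^2I$, and $\mathsf E\exp\{(\|u_i\|/K)^\nu\}\le2$.
- **(C2)** The errors $\epsilon_{ij}$ are independent of each other and of the $u_i$. They have mean $0$, variance $\sigma_\epsilon^2$, and $\mathsf E\exp(\epsilon_{ij}^2/K^2)\le2$.
- **(C3)** $\sigma_u^2,\sigma_\epsilon^2\in[1/K,K]$ are known, $\|V_i\|\le K$, $\|B_i\|\le K$, and $J\succeq(M/K)I$.

Positive constants $c,C,C_0,C_1$ depend only on $(q,K,\nu)$. The estimator uses neither $K$ nor $\nu$.

Set $\rho=0$ if the errors are Gaussian or the $e_i$ are identically distributed. Otherwise set $\rho=M^{-1}\sum_{i,j}\|z_{ij}^+\|^3$. Always $\rho\le C$. If the rows of $z_i$ are bounded and $z_i^\top z_i\succeq cn_iI$, then $\rho\lesssim(\min_in_i)^{-2}$. In that case $\sqrt M\rho$ is bounded once $\min_in_i\ge M^{1/4}$.

### Oracular Representation

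Let $\psi=(\beta,\alpha_1,\dots,\alpha_S)$, $\Omega_i=(\sigma_u^2I+V_i)^{-1}$, and
$$\tilde\beta=\sigma_\epsilon^{-2}J^{-1}\sum_ix_i^\top(I-z_iz_i^+)y_i,\qquad \tilde\theta_i=b_i-B_i\tilde\beta .$$
Split each residual along the column space of $z_i$ and its orthogonal complement. Up to an additive constant, the generalized least squares criterion with known labels becomes
$$(\beta-\tilde\beta)^\top J(\beta-\tilde\beta)+\sum_i(b_i-B_i\beta-\alpha_{L_i})^\top\Omega_i(b_i-B_i\beta-\alpha_{L_i}). \tag{2}$$
Its minimizer is the oracle estimator $\hat\psi_{\rm OR}$ of Cheng (2016), which maximizes the combined CD under the true labels. Let $H$ be the matrix of the quadratic part of (2), so that $\mathsf{Cov}(\hat\psi_{\rm OR})=H^{-1}$. For any centers $c_1,\dots,c_S$,
$$\hat\psi_{\rm OR}=(\tilde\beta,c_1,\dots,c_S)+H^{-1}U, \tag{3}$$
where $U$ has blocks $\sum_s\sum_{i\in\mathcal G_s}B_i^\top\Omega_i(\tilde\theta_i-c_s)$ and $\sum_{i\in\mathcal G_s}\Omega_i(\tilde\theta_i-c_s)$, $s\le S$.

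Each entry of $\Omega_i$ or $B_i^\top\Omega_i$ is a sequence $(A_i)_{i\le M}$. It can be written as $A_i=(w_i-2)\max_j|A_j|$ with $w_i\in[1,3]$. Let $\mathcal W$ consist of these vectors $w$ and the constant vector $2$, so that $|\mathcal W|\le q^2+pq+1$. The labels then enter $H$ and $U$ only linearly, through the **subgroup totals**
$$\sum_{i\in\mathcal G_s}w_i,\qquad\sum_{i\in\mathcal G_s}w_i(\tilde\theta_i-c_s),\qquad w\in\mathcal W. \tag{4}$$

### A Corrected CD Approach

We estimate the totals (4) directly.

**Step 1: equalize the noise.** Put $\bar v=\max_i\|V_i\|$ and $\Gamma_i=\bar vI-V_i$. Draw $\eta_i\sim\mathcal N(0,\Gamma_i)$ independently of each other and of the data, and set $v_i=\tilde\theta_i+\eta_i$.

**Step 2: find rough centers and a direction.** For fixed $q$, a polynomial-time algorithm finds at most $k$ centers whose $k$-means cost is at most 10 times the optimum (Kanungo *et al.*, 2004). Apply it to $(v_i)$ for $k=1,2,\dots$, and stop when the cost is at most $10\tau M$, where $\tau=4q(\sigma_u^2+\bar v)+2$. Round the centers to $\mathbb Z^q$ and call them $c_1,\dots,c_{\hat S}$. In the rest of the construction we write $S$ for $\hat S$.

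Set $\delta=\min_{s\ne t}\|c_s-c_t\|/S^2$. Choose a linear functional $\ell$ of norm one, as a deterministic function of the set of centers, such that
$$|\ell(c_s-c_t)|\ge\|c_s-c_t\|/S^2\ge\delta\qquad(s\ne t). \tag{5}$$

The sign argument of Bang (1951) supplies $\ell$. Take one unit vector $o_j$ along each of the $\binom S2$ differences, and let $o=\sum_jo_j$. While some $o_j^\top o<1/2$, reverse the sign of that $o_j$. Each reversal raises $\|o\|^2$ by more than 2, and $\|o\|\le S^2/2$, so there are at most $S^4$ reversals. Then take $\ell(x)=o^\top x/\|o\|$.

**Step 3: correct for overlap.** Fix a three times continuously differentiable, piecewise polynomial $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-\frac14,\frac14]$ and 0 outside $(-\frac13,\frac13)$. Define
$$\chi_s(x)=\chi\{\ell(x-c_s)/\delta\},\qquad h_s(x)=\big(1,(x-c_s)/\delta\big),\qquad f_s=\chi_sh_s .$$
For each $w\in\mathcal W$, our target is $\bar T_s=M^{-1}\sum_{i\in\mathcal G_s}w_ih_s(v_i)$.

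A candidate $T=(T_s)_{s\le S}$, with $T_s=(\pi_s,m_s)\in\mathbb R^{1+q}$, determines centers $a_s=c_s+\delta m_s/\pi_s$. Call $T$ *feasible* if $\pi_s>0$ and $\|a_s-c_s\|\le\delta/20$ for all $s$. For such $T$, the error made by using the window $f_s$ in place of the labels is
$$d_s(u)=\pi_sh_s(a_s+u)-\sum_t\pi_tf_s(a_t+u).$$
Put $d_s^\pm(u)=d_s(u)1\{\pm\ell(u)>0\}$. For each sign, let $j$ be the index maximizing $\pm\ell(c_j)$. Set $g_s^\pm(x)=0$ if $\pm\ell(x-a_j)\le0$, and otherwise
$$\pi_jg_s^\pm(x)=d_s^\pm(x-a_j)-\sum_{t\ne j}\pi_t\,g_s^\pm(x-a_j+a_t). \tag{6}$$
The recursion terminates because each call lowers $\pm\ell(x)$ by at least $0.9\delta$.

With $F_s(\cdot\,;T)=f_s+g_s^++g_s^-$, iterate
$$T_s^{(0)}=\frac1M\sum_{i=1}^Mw_if_s(v_i),\qquad T_s^{(k+1)}=\frac1M\sum_{i=1}^Mw_iF_s(v_i;T^{(k)}). \tag{7}$$
Let $\hat T_s=(\hat\pi_s,\hat m_s)$ be the iterate with $k=\lceil\log M\rceil$.

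**Step 4: remove the added noise and combine.** Estimate the two totals in (4) by
$$M\hat\pi_s,\qquad M\delta\hat m_s-\sum_{i=1}^Mw_i\{\chi_s(v_i)\eta_i-\Gamma_i\nabla\chi_s(v_i)\}. \tag{8}$$
Substitution gives $\hat H$ and $\hat U$. The **corrected CD estimator** is
$$\hat\psi=(\tilde\beta,c_1,\dots,c_{\hat S})+\hat H^{-1}\hat U .$$
If any step is undefined, return the one-subgroup fit.

**Example 2.** For $q=1$, $S=2$, $\ell(x)=x$ and $a_1<a_2$,
$$g_s^+(x)=\frac1{\pi_2}\sum_{k\ge0}\Big(-\frac{\pi_1}{\pi_2}\Big)^kd_s^+\{x-a_2-k(a_2-a_1)\}.$$
Units to the right of the upper subgroup reveal the right tail of the common noise law. They therefore show how much of the lower subgroup has crossed the boundary. Bordes *et al.* (2006) invert a two-component mixture by a geometric series of this kind. Here we invert from both ends and apply the inverse only to tails, so the sums are finite for all proportions.

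## 2 Theoretical Properties

### An Intermediate Estimator

- Let $\pi_s^*=M^{-1}\sum_{i\in\mathcal G_s}w_i$ and $T_s^*=\pi_s^*h_s(\alpha_s)$. This candidate has $a_s=\alpha_s$.
- One update in (7), started at $T^*$, serves as an intermediate estimator of $\bar T$. We show that it is accurate and that $\hat T$ inherits its accuracy.
- Both parts rest on the remainder $r_{st}(x;T)=F_s(x;T)-1\{s=t\}h_s(x)$.

**Theorem 2.1 (Exact cancellation).** *Fix centers satisfying* (5) *with $\delta\ge1$, and a number $\kappa\ge S$. Let $T$ be feasible, with $1/(2\kappa)\le\pi_s\le4$ for all $s$.*

*(a) $\sum_t\pi_t\,r_{st}(a_t+u;T)=0$ for every $u\in\mathbb R^q$.*

*(b) $r_{st}(x;T)=0$ whenever $\|x-c_t\|\le\delta/8$.*

*(c) The function $r_{st}$, its $x$-derivatives up to order three and its first $T$-derivatives are bounded by $\kappa^{C(1+\|x-c_t\|/\delta)}$.*

*Parts (b) and (c) also hold with $f_s$ in place of $F_s$.*

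Since (a) holds for each $u$, it can be integrated against an unknown noise law.

### Oracle Properties

Put
$$D=\Delta/S^2,\qquad\kappa=p/\pi_{\min},\qquad \operatorname{dist}(\hat\psi)=\|H^{1/2}(\hat\psi-\hat\psi_{\rm OR})\|.$$
The distance is minimized over relabelings of the subgroups, and is infinite if $\hat S\ne S$. It bounds the discrepancy in every linear contrast, measured in oracle standard errors.

**Theorem 2.2 (Oracle property).** *Assume* (C1)–(C3) *and*
$$D\ge C_0\big\{\pi_{\min}^{-1/2}+(\log\kappa)^{1/\nu}+(\log M)^{1/\nu-1}\log\kappa\big\} \tag{9}$$
*for a sufficiently large $C_0$. Then, for $1\le\lambda\le\sqrt M$,*
$$P\Big\{\operatorname{dist}(\hat\psi)>\lambda(1+\sqrt M\rho)\,e^{-cD^\nu}\Big\}\le\frac1\lambda+\frac{Cp}M . \tag{10}$$
*Moreover,*
$$P\{\operatorname{dist}(\hat\psi)\ne0\}\le Me^{-cD^\nu}+Cp/M. \tag{11}$$
*With probability at least $1-Cp/M$, Steps 3 and 4 take at most $\kappa^CM\log M$ arithmetic operations.*

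Let $H_i$ be the contribution of unit $i$ to $H$, including its term in $J$. The largest unit leverage is $\operatorname{lev}=\max_i\|H^{-1/2}H_iH^{-1/2}\|$.

**Corollary 2.1.** *Suppose also that $\sqrt M\rho\le K$. Match each rough center to the nearest $\alpha_s$. For every nonzero $\xi\in\mathbb R^{p+Sq}$,*
$$\sup_x\Big|P\Big\{\frac{\xi^\top(\hat\psi-\psi)}{(\xi^\top\hat H^{-1}\xi)^{1/2}}\le x\Big\}-\Phi(x)\Big|\le C\Big(e^{-cD^\nu}+\sqrt{\operatorname{lev}}+\frac pM\Big).$$
*The ratio may be given any value when it is undefined.*

Remarks on Theorem 2.2 and Corollary 2.1:

- Bound (11) is the oracle equality of Cheng (2016), now for a computable statistic. Bound (10) carries the oracle property into the range where equality is impossible.
- Suppose $\nu\ge1$, $\kappa$ and $\sqrt M\rho$ are bounded, and $\operatorname{lev}\to0$. Then Wald intervals have asymptotically the oracle's length and coverage as soon as $\Delta\to\infty$. The overlap between subgroups may vanish arbitrarily slowly.
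- The bounds hold in finite samples, so $p$ and $S$ may grow subject to (9).

### Limits of the Oracle Property

For $\Delta_M\ge1$, let $\mathcal P(\Delta_M)$ be the class of models with $M$ units that satisfy (C1)–(C3), $\kappa\le K$, $\sqrt M\rho\le K$ and $\Delta\ge\Delta_M$. Here $K$ is a sufficiently large constant.

**Theorem 2.3 (Lower bounds).** *For all large $M$, every possibly randomized estimator $\check\psi$ satisfies the following.*

*(a) If $\Delta_M\le c(\log M)^{1/\nu}$, then $\sup_{\mathcal P(\Delta_M)}P\{\operatorname{dist}(\check\psi)\ge e^{-C\Delta_M^\nu}\}\ge1/3$.*

*(b) If $\nu<1$ and $\Delta_M\le c(\log M)^{1/\nu-1}$, then $\sup_{\mathcal P(\Delta_M)}P\{\operatorname{dist}(\check\psi)\ge M^{1/4}\}\ge1/3$.*

**Theorem 2.4 (Polynomial tails).** *In the definition of $\mathcal P(\Delta_M)$, replace the exponential moment in* (C1) *by $\mathsf E\|u_i\|^k\le K^k$ for a fixed $k>2$. An estimator with $\operatorname{dist}\to0$ in probability, uniformly over this class, exists if and only if $\Delta_M/M^{1/(2k-2)}\to\infty$.*

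Remarks on Theorems 2.3 and 2.4:

- Theorems 2.2 and 2.3 give the opening table. For $\nu\ge1$, uniform equivalence to the oracle is possible *if and only if* $\Delta_M\to\infty$. For $\nu<1$, equivalence needs less separation than equality by a factor of order $\log M$.
- Cheng (2016) asks only that $\Delta$ dominate a rate $\phi_N$, which tends to zero in the design used to prove Theorem 2.3. Thus $\Delta=1$ meets that requirement. By part (a), no data-based rule then selects the oracle local minimizer with probability tending to one uniformly. Our larger separation is unavoidable for a statement about a statistic.

## 3 Proofs

### Proof of Theorem 2.1

If $|\ell(u)|\le\delta/5$, then $|\ell(a_t+u-c_t)|\le\delta/4$. By (5), $\chi_s(a_t+u)=1\{s=t\}$, and hence $d_s(u)=0$. So $d_s=d_s^++d_s^-$, and both pieces are as smooth as $d_s$.

**(a)** Equation (6) also holds when $\pm\ell(x-a_j)\le0$, since all its terms then vanish. Taking $x=a_j+u$ gives $\sum_t\pi_tg_s^\pm(a_t+u)=d_s^\pm(u)$. Therefore $\sum_t\pi_tF_s(a_t+u;T)=\pi_sh_s(a_s+u)$, which is (a).

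For (b) and (c) we treat $g_s^+$; the other sign is symmetric. Unrolling (6) gives
$$g_s^+(x)=\sum_{k\ge0}(-1)^k\sum_{t_1,\dots,t_k\ne j}\frac{\pi_{t_1}\cdots\pi_{t_k}}{\pi_j^{k+1}}\,d_s^+\Big(x-a_j-\sum_{l=1}^k(a_j-a_{t_l})\Big). \tag{12}$$

**(b)** If $\|x-c_t\|\le\delta/8$, then $f_s(x)=1\{s=t\}h_s(x)$. Also $\ell(x-a_j)\le\ell(x-a_t)\le\delta/8+\delta/20<\delta/5$, so every term of (12) vanishes.

**(c)** Since $\delta\ge1$, it suffices to prove the bound after rescaling to $\delta=1$. On the support of $f_s$, (5) gives $\|c_s-c_t\|\le S^2(\|x-c_t\|+1/3)$. Hence, for every $t$, the function $f_s$ and its derivatives up to order three are bounded by
$$CS^2(1+\|x-c_t\|). \tag{13}$$
The derivatives of $a_s$ with respect to $T$ are at most $C\kappa$. It follows that $d_s^+(u)$ and the required derivatives are at most $\kappa^C(1+\|u\|)$.

Let $y=\|x-a_t\|$. The argument of $d_s^+$ in (12) is
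$$u=(x-a_t)-(a_j-a_t)-\sum_l(a_j-a_{t_l}).$$
For $t'\ne j$, feasibility and (5) give $\ell(a_j-a_{t'})\ge0.9$ and $\|a_j-a_{t'}\|\le2S^2\ell(a_j-a_{t'})$. Only terms with $\ell(u)>0$ contribute, and these have $k\le y/0.9$ and $\|u\|\le(1+2S^2)y$.

At level $k$ there are at most $S^k$ terms, with coefficients at most $(8\kappa)^{k+1}$. Differentiating in $T$ costs a further factor of at most $\kappa^C(k+1)$. Summing over $k$, and using $\kappa\ge S\ge2$, proves (c). ∎

### Proof of Theorem 2.2

Note that $\kappa\ge S\ge2$. We write $\omega$ for $e^{-cD^\nu}$, where $c$ may decrease finitely many times. Since $D^\nu\ge C_0^\nu\log\kappa$, any factor $C\kappa^CD^C$ can be absorbed into $\omega$. The constant $C_0$ is chosen last.

Call $\mathbf c=(c_1,\dots,c_S)\in(\mathbb Z^q)^S$ *admissible* if $\max_s\|c_s-\alpha_s\|\le D/100$. There are at most $D^{Sq}$ admissible tuples, and each has $|\delta-D|\le D/200$.

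For admissible $\mathbf c$, Theorem 2.1(b,c) bounds $r_{st}(x;T)$ and the listed derivatives by $\Lambda(\|x-\alpha_t\|)$, where
$$\Lambda(y)=\kappa^{C_1y/D}\,1\{y\ge D/10\}.$$

**1. The envelope is small.** Let $u_i^\circ=u_i1\{\|u_i\|\le K(2\log M)^{1/\nu}\}$. Suppose $Y=\|u_i^\circ\|+Z$, where $Z\ge0$ has sub-Gaussian norm at most $C$. We claim that
$$\mathsf E\Lambda(Y)^2\le\omega^2. \tag{14}$$
Since $P(Y\ge D/10)\le Ce^{-cD^\nu}$, Cauchy–Schwarz reduces the claim to $\mathsf E\Lambda(Y)^4\le C$.

If $\nu\ge1$ and $Y\ge D/10$, then $Y\log\kappa/D\le10Y^\nu\log\kappa/D^\nu\le10C_0^{-\nu}Y^\nu$.

If $\nu<1$, then $\|u_i^\circ\|\le C(\log M)^{1/\nu-1}\|u_i\|^\nu$. The last term of (9) gives $Y\log\kappa/D\le CC_0^{-1}(\|u_i\|^\nu+Z)$.

In both cases the fourth moment is bounded for large $C_0$, by (C1) and the assumption on $Z$.

**2. A good event.** We have $\Omega_i\succeq I/(2K)$ and $\|a\|^2\le2\|B_ib+a\|^2+2K^2\|b\|^2$ for all vectors $a,b$. Together with (2) and (C3), this gives
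$$H\succeq cM\pi_{\min}I. \tag{15}$$
Consequently $\mathsf E\|\hat\psi_{\rm OR}-\psi\|^2\le C\kappa^2/M$. Also $\mathsf E\|\tilde\beta-\beta\|^2=\operatorname{tr}J^{-1}\le Kp/M$.

Put $Y_i=\|u_i^\circ\|+\|e_i\|+\|\eta_i\|+1$. Let $\mathcal A$ be the event that

- (i) $u_i^\circ=u_i$ for all $i$;
- (ii) $K\|\tilde\beta-\beta\|\le1$;
- (iii) $\sum_i\|u_i+e_i+\eta_i\|^2\le2q(\sigma_u^2+\bar v)M$;
- (iv) $M^{-1}\sum_i\Lambda(Y_i)\le2\omega$, with $\omega$ as in (14);
- (v) $\|\hat\psi_{\rm OR}-\psi\|\le\kappa$.

A union bound for (i) and Chebyshev's inequality for the others give $P(\mathcal A^c)\le Cp/M$. Under (i) and (ii),
$$v_i=\alpha_{L_i}+\zeta_i+B_i(\beta-\tilde\beta),\qquad\zeta_i=u_i^\circ+e_i+\eta_i,\qquad\|v_i-\alpha_{L_i}\|\le Y_i. \tag{16}$$

**3. The rough centers are admissible.** By (ii) and (iii), $\sum_i\|v_i-\alpha_{L_i}\|^2\le\tau M$. So Step 2 stops with at most $S$ centers.

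Let $R_s$ be the distance from $\alpha_s$ to the nearest unrounded center. Squaring the triangle inequality and summing over $\mathcal G_s$ gives $|\mathcal G_s|R_s^2\le2(\tau M+10\tau M)$. By (9), every $\alpha_s$ is within $D/100$ of a rounded center. These centers must be distinct. Thus $\hat S=S$, and $\mathbf c$ is admissible after relabeling.

**4. The iteration is stable.** Work on $\mathcal A$ and fix $w\in\mathcal W$. Define $\|T\|_*=\max_s\|T_s\|/\pi_s^*$. Every $T$ in the ball $\mathcal B=\{\|T-T^*\|_*\le1/100\}$ satisfies the hypotheses of Theorem 2.1. By Cauchy–Schwarz and (9),
$$\|\bar T-T^*\|_*\le3\sqrt{\tau/\pi_{\min}}\,/\delta\le1/200.$$
The update (7) is $T\mapsto\bar T+R(T)$, where
$$R(T)_s=M^{-1}\sum_iw_i\,r_{s,L_i}(v_i;T).$$
By (iv) and (16), $R$ is bounded by $\omega$ and is $\omega$-Lipschitz on $\mathcal B$ in the norm $\|\cdot\|_*$. Likewise $\|T^{(0)}-\bar T\|_*\le\omega$. We may assume $\omega\le1/200$, so all iterates stay in $\mathcal B$.

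The errors $x_k=\|T^{(k)}-\bar T\|_*$ satisfy $x_{k+1}\le\|R(T^*)\|_*+\omega(x_k+\|\bar T-T^*\|_*)$. Hence
$$\|\hat T-\bar T\|_*\le\omega/M+2\omega\|\bar T-T^*\|_*+2\|R(T^*)\|_*. \tag{17}$$
The variables $u_i+e_i+\eta_i$ are independent and centered, with bounded variance. Summing over $s$ and $w$, and using the bound on $\tilde\beta-\beta$, gives
$$\mathsf E\,1_{\mathcal A}\max_w\|\bar T-T^*\|_*\le\kappa^C/\sqrt M. \tag{18}$$

**5. The intermediate estimator is accurate.** For each *fixed* admissible $\mathbf c$ and each $w$, define
$$R_s^\circ(\mathbf c,w)=M^{-1}\sum_iw_i\,r_{s,L_i}(\alpha_{L_i}+\zeta_i;T^*).$$
On $\mathcal A$, the mean value theorem gives $\|R(T^*)-R^\circ\|_*\le\omega\|\tilde\beta-\beta\|$ at the selected $\mathbf c$.

If the errors are Gaussian or the $e_i$ are identically distributed, then the $\zeta_i$ have a common law. Theorem 2.1(a) yields
$$\mathsf ER_s^\circ=\mathsf E\sum_t\pi_t^*\,r_{st}(\alpha_t+\zeta_1;T^*)=0 .$$

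Otherwise, use Lindeberg's argument: replace the $\epsilon_{ij}$ one at a time by independent $\epsilon'_{ij}\sim\mathcal N(0,\sigma_\epsilon^2)$. The first two moments agree. By Taylor's theorem, one replacement changes the mean of the $i$th summand by at most
$$C\|z_{ij}^+\|^3\,\mathsf E\big[(|\epsilon_{ij}|^3+|\epsilon'_{ij}|^3)\Lambda(\|u_i^\circ\|+Z)\big].$$
Here $Z$ is the sum of $\|\eta_i\|$, the norm of the sum of the other error terms, and $\|z_{ij}^+\|(|\epsilon_{ij}|+|\epsilon'_{ij}|)$. Its sub-Gaussian norm is bounded because $\sum_j\|z_{ij}^+\|^2\le qK^2$. Cauchy–Schwarz and (14) now give $\|\mathsf ER_s^\circ\|\le\rho\omega$ in all cases.

For the fluctuations we use a standard consequence of symmetrization and Hoeffding's lemma. If the vectors $(\varphi_{i1},\dots,\varphi_{in})$ are independent over $i$ and $\max_j|\varphi_{ij}|\le\Lambda_i$, then
$$\mathsf E\max_{j\le n}\Big|\sum_i(\varphi_{ij}-\mathsf E\varphi_{ij})\Big|\le2\Big\{2\log(2n)\sum_i\mathsf E\Lambda_i^2\Big\}^{1/2}. \tag{19}$$
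Apply this over all admissible $\mathbf c$, all $w$ and $s$, and all coordinates, with $\Lambda_i=C\Lambda(Y_i)$. Here $\log(2n)\le\kappa^CD$, so
$$\mathsf E\max_{\mathbf c,w}\|R^\circ\|_*\le\omega(M^{-1/2}+\rho).$$
This maximum covers the data-dependent choice of $\mathbf c$. With (17) and (18),
$$\mathsf E\,1_{\mathcal A}\max_w\|\hat T-\bar T\|_*\le\omega(M^{-1/2}+\rho). \tag{20}$$

**6. The added noise cancels.** Write $\bar T_s=(\pi^*_s,\bar m_s)$. The second estimate in (8) has error $M\delta(\hat m_s-\bar m_s)-\sum_iw_iQ_{is}$, where
$$Q_{is}=\big(\chi_s(v_i)-1\{L_i=s\}\big)\eta_i-\Gamma_i\nabla\chi_s(v_i).$$
Fix an admissible $\mathbf c$ and condition on all $u_i$ and $\epsilon_i$. The $Q_{is}$ are then independent over $i$. They are centered by Stein's identity $\mathsf E[\eta\,\chi_s(x+\eta)]=\Gamma\,\mathsf E\nabla\chi_s(x+\eta)$ for $\eta\sim\mathcal N(0,\Gamma)$.

The conditioning determines whether (i) and (ii) hold. When they do,
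$$\|Q_{is}\|\le C(1+\|\eta_i\|)1\{Y_i\ge D/10\}. \tag{21}$$
The right side has second moment at most $\omega^2$. Apply (19) conditionally, and then Jensen's inequality, to get
$$\mathsf E\,1_{\mathcal A}\max_{\mathbf c,w,s}\Big\|M^{-1}\sum_iw_iQ_{is}\Big\|\le\omega/\sqrt M.$$
Combining this with (20),
$$\mathsf E\,1_{\mathcal A}\big(\|\hat H-H\|+\|\hat U-U\|\big)\le M\omega(M^{-1/2}+\rho). \tag{22}$$

**7. Conclusion.** By Markov's inequality, with probability at least $1-1/\lambda-Cp/M$ the event $\mathcal A$ holds and the sum of norms in (22) is at most $\lambda M\omega(M^{-1/2}+\rho)$.

First suppose $\lambda\rho\le\omega^{-1/2}$, with $\omega$ as in (22). Since $\lambda\le\sqrt M$, the sum of norms is at most $2M\omega^{1/2}$. By (15),
$$\|H^{-1/2}(\hat H-H)H^{-1/2}\|\le C\kappa\,\omega^{1/2}\le1/2. \tag{23}$$
From (3),
$$\hat\psi-\hat\psi_{\rm OR}=\hat H^{-1}\{\hat U-U-(\hat H-H)H^{-1}U\}.$$
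Also $\|H^{-1}U\|\le C\kappa D$, by (3), (ii), (v) and admissibility. Therefore
$$\operatorname{dist}(\hat\psi)\le C\sqrt{\kappa/M}\,\big(\|\hat U-U\|+\kappa D\|\hat H-H\|\big), \tag{24}$$
which gives (10) after absorption.

For the remaining $\lambda$, part 4 shows that $\|\hat T-\bar T\|_*\le e^{-cD^\nu}$ for every $w$ throughout $\mathcal A$. The matrix $\hat H$ depends on the estimated totals only through the $\hat\pi_s$. So the left side of (23) is at most $1/2$ throughout $\mathcal A$, and (24) again gives (10).

If $\mathcal A$ holds and all $Y_i<D/10$, every remainder and every $Q_{is}$ vanishes. Then $\hat H=H$ and $\hat U=U$, and a union bound gives (11).

Finally, by the count following (12), one evaluation of $F_s(v_i;T)$ takes at most $\kappa^{C}\{1+\Lambda(Y_i)\}$ operations, provided $C_1$ is large. Condition (iv) gives the running time. ∎

### Proof of Corollary 2.1

Normalize so that $\xi^\top H^{-1}\xi=1$. Then $\xi^\top(\hat\psi_{\rm OR}-\psi)=\sum_iX_i$, where the $X_i$ are independent, centered linear forms in $(u_i,\epsilon_i)$. Their variances $\xi^\top H^{-1}H_iH^{-1}\xi$ sum to one and are at most $\operatorname{lev}$.

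Conditions (C1)–(C3) give $\mathsf E|X_i|^3\le C(\mathsf EX_i^2)^{3/2}$. By the Berry–Esseen theorem, the law of $\sum_iX_i$ is within $C\sqrt{\operatorname{lev}}$ of $\Phi$ in Kolmogorov distance.

Now use part 7 above with $\lambda=\min(\sqrt M,e^{c'D^\nu})$ for a small $c'>0$. Outside an event of probability $1/\lambda+Cp/M$, (23) and (24) give
$$|\xi^\top(\hat\psi-\hat\psi_{\rm OR})|+|\xi^\top\hat H^{-1}\xi-1|\le Ce^{-cD^\nu}.$$
Since $\operatorname{lev}\ge1/M$, the result follows. ∎

### Proof of Theorem 2.3

Write $\Delta=\Delta_M$. Take $p=q=1$, $z_i=(1,1)^\top$, $x_i=(1,-1)^\top$, $\beta=0$, $\sigma_u=\sigma_\epsilon=1$ and Gaussian errors. For $q>1$, append independent Gaussian coordinates in which all centers are zero; this does not change the argument.

The data consist of $b_i=\alpha_{L_i}+u_i+e_i$ and independent noise of known law. The oracle estimate $\hat\alpha_{{\rm OR},s}$ is the mean of the $b_i$ over $\mathcal G_s$.

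Let $\alpha_1$ be the smallest true center and $\check\alpha$ the smallest estimated one. With probability tending to one, $\hat\alpha_{{\rm OR},1}$ is the smallest oracle center, and then
$$\operatorname{dist}(\check\psi)\ge c\sqrt M\,|\check\alpha-\hat\alpha_{{\rm OR},1}|. \tag{25}$$

We draw the labels i.i.d., with all probabilities at least $1/6$. Then $\pi_{\min}\ge1/10$ with probability tending to one, so a lower bound under this prior holds for some fixed labels, up to $o(1)$.

We take $u_i=\Delta\Xi_i+Z_i$, with $\Xi_i$ centered and $Z_i\sim\mathcal N(0,1-\Delta^2\mathsf E\Xi_i^2)$ independent of it. For large $K$, (C1) holds provided
$$\Delta^2\mathsf E\Xi_i^2\le1,\qquad\mathsf E\exp(|\Delta\Xi_i|^\nu)\le3/2. \tag{26}$$

**(a)** Use two equally likely subgroups with centers $0$ and $\Delta$. Let $\Xi_i=\pm1$ with probability $\vartheta=e^{-C'\Delta^\nu}$ each, and $\Xi_i=0$ otherwise. For large $C'$, (26) holds. For small $c$ in the hypothesis, $M\vartheta\ge\sqrt M$.

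Write $b_i=\Delta k_i+Z_i'$, where $k_i=L_i-1+\Xi_i$ and $Z_i'=Z_i+e_i$. The set $\mathcal I=\{i:k_i=1,\ |Z_i'|\le1/4\}$ has at least $cM$ elements with probability tending to one.

Condition on the data, the estimator's randomization, all $(k_i,Z_i')$, and the labels outside $\mathcal I$. Then $\check\alpha$ is fixed. The indicators $1\{L_i=1\}$, $i\in\mathcal I$, are independent Bernoulli variables with mean $\vartheta/(1-\vartheta)$, and
$$|\mathcal G_1|(\hat\alpha_{{\rm OR},1}-\check\alpha)=\text{constant}+\sum_{i\in\mathcal I}1\{L_i=1\}(b_i-\check\alpha).$$

If $|\check\alpha|\le1/4$, the coefficients $b_i-\check\alpha$ lie in $[\Delta/2,3\Delta/2]$. By Berry–Esseen, the right side falls in $[-\vartheta\sqrt M,\vartheta\sqrt M]$ with probability at most $C\{\sqrt\vartheta+(M\vartheta)^{-1/2}\}$. This is below $1/2$ for large $C'$ and $M$.

If $|\check\alpha|>1/4$, the error exceeds $1/8$ unless $|\hat\alpha_{{\rm OR},1}|>1/8$, an event of unconditional probability $o(1)$.

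Thus $\sqrt M|\check\alpha-\hat\alpha_{{\rm OR},1}|\ge\vartheta$ with probability at least $1/2-o(1)$. Now apply (25).

**(b)** We build two models with the same data law and different centers. Let $0<\vartheta\le1/10$ and $\gamma=1/2-\vartheta$. Take independent nonnegative integer variables $I_0,I_1,N_0,N_1$ whose generating functions are proportional, respectively, to
$$1+\frac z2,\qquad1+\gamma z,\qquad\frac{1-\gamma^2z^2}{1-z^2/4},\qquad\frac{1-\gamma z}{1-z/2}.$$
All coefficients are nonnegative, and $P(N_l=j)\le4\vartheta2^{-j}$ for $j\ge1$.

Both $I_0+N_0$ and $I_1+N_1$ have generating function proportional to $(1-\gamma^2z^2)/(1-z/2)$. Their difference is therefore symmetric. Put
$$\mu=\mathsf E(I_0-I_1)=\frac{2\vartheta}{3(1+\gamma)}\in[4\vartheta/9,\vartheta].$$

In the first model, a unit has center $\Delta(I_0-I_1-\mu)$ and $\Xi=N_0-N_1+\mu$, which is centered. There are three subgroups, each with probability at least $4/21$. The second model reverses the signs of both the center and $\Xi$. By symmetry, the data have the same law in the two models. Their smallest centers are $-\Delta-\Delta\mu$ and $-\Delta+\Delta\mu$.

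Under the common law, one of the events $\{\check\alpha\ge-\Delta\}$ and $\{\check\alpha\le-\Delta\}$ has probability at least $1/2$. Choose the model whose smallest center lies on the other side of $-\Delta$. The central limit theorem for the oracle mean gives
$$P\big(|\check\alpha-\hat\alpha_{{\rm OR},1}|\ge\Delta\mu/2\big)\ge\Phi(c\sqrt M\Delta\mu)-\tfrac12-o(1). \tag{27}$$
This is uniform as long as some moment of $u_i$ of order above two stays bounded.

It remains to choose $\vartheta$. For $\nu<1$, Young's inequality gives $(\Delta j)^\nu\le j/2+C\Delta^{\nu/(1-\nu)}$. Since $e^{1/2}<2$ and $x\mapsto x^\nu$ is subadditive,
$$\mathsf Ee^{|\Delta\Xi|^\nu}\le e^{(\Delta\vartheta)^\nu}\big(1+C\vartheta e^{C\Delta^{\nu/(1-\nu)}}\big)^2,\qquad\Delta^2\mathsf E\Xi^2\le C\vartheta\Delta^2.$$
So (26) holds with $\vartheta=\exp\{-C'\Delta^{\nu/(1-\nu)}\}$ and $C'$ large. If $\Delta\le c(\log M)^{1/\nu-1}$ with $c$ small, then $\vartheta\ge M^{-1/5}$. Now (25) and (27) prove (b). ∎

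### Proof of Theorem 2.4

Constants may now depend on $k$.

*Necessity.* Use the last construction with $\vartheta=c\Delta_M^{-k}$. Then $\mathsf E|\Delta_M\Xi|^k\le C\vartheta\Delta_M^k\le1$ for small $c$, so both random-effect laws are allowed. If $\Delta_M/M^{1/(2k-2)}$ is bounded along a subsequence, then $\sqrt M\Delta_M\mu$ is bounded away from zero along it. By (25) and (27), no estimator has $\operatorname{dist}\to0$ uniformly.

*Sufficiency.* Use $\hat\psi$ with $\hat T=T^{(0)}$, and define $Y_i$ with $u_i$ in place of $u_i^\circ$. Events (ii), (iii) and (v) still have probability tending to one uniformly. For (iii), this is the weak law of large numbers for variables with bounded moments of order $k/2>1$. The rough centers are therefore admissible.

Let $\bar Y=M^{-1}\sum_iY_i1\{Y_i\ge D/10\}$, so that $\mathsf E\bar Y\le CD^{1-k}$. Since $\kappa$ is bounded, Theorem 2.1(b), the rescaled bound (13), and (21) give
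$$\|\hat H-H\|\le CM\bar Y/D,\qquad\|\hat U-U\|\le CM\bar Y .$$
So the left side of (23) is $o_P(1)$, and (24) applies. It yields $\operatorname{dist}(\hat\psi)=O_P(\sqrt M\Delta_M^{1-k})$, uniformly over the class. ∎

## 4 Discussion

- The correction relies on one structural feature of the model: all subgroups share the same random-effect law.
- As in Cheng (2016), the variance components are known. Unlike there, the dimension $q$ is fixed.
- The thresholds are optimal up to constants only for bounded $p$ and $1/\pi_{\min}$. We do not claim that the dependence of (9) on $S$, $p$ or $\pi_{\min}$ is best possible.
- With non-Gaussian errors, unequal designs and small units, $\sqrt M\rho$ may diverge. Bounds (10) and (11) remain valid, but (10) then needs a larger separation to be useful.
- The constants have not been optimized, and no simulations are reported.

## Selected References

Bang, T. (1951) A solution of the "plank problem". *Proceedings of the American Mathematical Society*, **2**, 990–993.

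Bonhomme, S. and Manresa, E. (2015) Grouped patterns of heterogeneity in panel data. *Econometrica*, **83**, 1147–1184.

Bordes, L., Mottelet, S. and Vandekerkhove, P. (2006) Semiparametric estimation of a two-component mixture model. *The Annals of Statistics*, **34**, 1204–1232.

Chen, H. and Mukherjee, D. (2026) Adaptive estimation and inference in semi-parametric heterogeneous clustered multitask learning via Neyman orthogonality. arXiv:2605.01907.

Chen, X. and Yang, Y. (2021) Cutoff for exact recovery of Gaussian mixture models. *IEEE Transactions on Information Theory*, **67**. arXiv:2001.01194.

Cheng, C.-W. (2016) Two-layer heterogeneity model for massive data. Slides on joint work with G. Cheng, BaT Group Meeting, August 9, 2016.

Dzemski, A. and Okui, R. (2021) Convergence rate of estimators of clustered panel models with misclassification. *Economics Letters*, **203**. arXiv:2008.04708.

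Hunter, D. R., Wang, S. and Hettmansperger, T. P. (2007) Inference for mixtures of symmetric distributions. *The Annals of Statistics*, **35**, 224–251.

Kanungo, T., Mount, D. M., Netanyahu, N. S., Piatko, C. D., Silverman, R. and Wu, A. Y. (2004) A local search approximation algorithm for $k$-means clustering. *Computational Geometry*, **28**, 89–112.

Ma, S. and Huang, J. (2017) A concave pairwise fusion approach to subgroup analysis. *Journal of the American Statistical Association*, **112**, 410–423.

Nishi, M. and Okui, R. (2026) Inference methods for unit-specific coefficients in panel data models with latent group structure. arXiv:2606.22035.
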